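# Superlinear sample complexity for spectrally normalized deep convolutional networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Long and Sedghi bounded the generalization error of a convolutional network with $L$ layers and $W$ parameters in terms of its distance from a fixed initialization whose layers have operator norm one. We ask whether the initialization has to be fixed, and show that it does. When the depth is large compared with the number of channels, ReLU networks whose layers all have operator norm one shatter $\Theta(W\log L)$ images with constant margin, although each of them is 1-Lipschitz. This superlinear behavior begins at a distance of about $\sqrt L$ from initialization. We also determine, up to constant factors in a wide range of parameters, the best bound that holds for all initializations at once.

## 1 Introduction

Many generalization bounds for deep networks measure how far training has moved the weights (Dziugaite and Roy, 2017; Bartlett et al., 2017). Long and Sedghi (2020) proved such a bound for convolutional networks. Fix initial kernels $K_0$ for which every layer has operator norm 1. Consider the networks whose distances from $K_0$, measured in operator norm and summed over the layers, total at most $\beta\ge5$. For a $\lambda$-Lipschitz loss with values in $[0,1]$ and $n$ examples, with probability $1-\delta$ all these networks have generalization gap at most

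$$C\sqrt{\frac{W(\beta+\log\lambda)+\log(1/\delta)}{n}}.\tag{1}$$

This bound pays for every parameter, and it is the same for every admissible $K_0$. It is therefore natural to suspect that $K_0$ only fixes the scale of the layers. Does (1) remain true if $K_0$ is chosen after seeing the data?

The test case is a trained network whose own layers have norm 1, as under spectral normalization (Miyato et al., 2018). Such a network could serve as its own initialization, so a positive answer would mean that $O(W)$ examples suffice at constant margin. This is plausible. The known networks that store many bits in each weight recover them using discontinuous units, expanding layers or vanishing margins, and none of these is available here.

In this paper, we show that the answer is no. Spectrally normalized convolutional networks can store $\Theta(\log L)$ bits per weight and recover all of them with constant margin. This already happens with two channels and $3\times3$ kernels. For normalized networks within distance $\beta$ of a worst-case initialization, the number of bits per weight is of order $\log(\beta^2/L)$. We then show that, when the initialization is left free, the correct replacement for $W(\beta+\log\lambda)$ in (1) is $W(\beta+\log\lambda+\log L)$, for $\beta\le L$.

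The main construction uses the fact that images are two-dimensional. A trigonometric polynomial $\phi$ in two variables with about $L$ coefficients has degree only about $\sqrt L$. A product of $L$ convolutions can have degree about $L$. We spend the surplus on approximating the frequency response $\sin\phi$, where the amplitude of $\phi$ is a small power of $L$. Since $\sin\phi$ wraps around many times, each coefficient of $\phi$ carries order $\log L$ bits. The main task is to do this using only contractive layers, and only a constant number of weights for each coefficient.

**Related previous work.** Superlinear lower bounds on the VC dimension, with no constraint on norms or margins, are due to Maass (1994), Bartlett et al. (1998) and Bartlett et al. (2019). Sepliarskaia et al. (2024) showed that the VC dimension of group convolutional networks grows with the logarithm of the resolution, and Lemma 3.3 below uses large images in a similar spirit. Lower bounds under operator norm constraints were proved by Bartlett et al. (2017), Golowich et al. (2018), Daniely and Granot (2019), Vardi et al. (2022) and Magen and Shamir (2023). For unit-norm layers, unit-norm inputs and constant margin, we know of no earlier lower bound that exceeds a constant multiple of the number of parameters. Parameter-counting upper bounds with logarithmic factors also appear in Lin and Zhang (2019) and Graf et al. (2022).

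Our proofs borrow several ideas. One is the classical shattering property of $\sin(\theta x)$ (see Vapnik, 1995). Others are symmetric product formulas (Strang, 1968), the use of product formulas to simulate a Hamiltonian (Lloyd, 1996), and averaging over conjugations to cancel unwanted terms (Viola et al., 1999). Products of shifts and rotations are familiar from filter banks (Vaidyanathan, 1993) and multivariable quantum signal processing (Rossi and Chuang, 2022). Our upper bound uses unbiased random compression, as do Daniely and Granot (2019) and Shamir (2026).

**Notation.** We write $\operatorname{op}(K)$ for the matrix of the convolution with kernel $K$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and images, and the operator norm for matrices. We put $z_+=\max(z,0)$. The symbols $O$, $\Omega$ and $\Theta$ hide only absolute constants.

## 2 Bounds for normalized networks

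### 2.1 The setting and the bounds

We use the basic setting of Long and Sedghi, with ReLU activations. An input is an image $x\in\mathbb R^{d\times d\times c}$ with $\|x\|\le1$. The network has kernels $K^{(1)},\dots,K^{(L)}\in\mathbb R^{k\times k\times c\times c}$, with stride one, zero-padding and no biases, so $W=Lk^2c^2$. It computes

$$h_0=x,\qquad h_l=\big(\operatorname{op}(K^{(l)})h_{l-1}\big)_+,\qquad f_K(x)=\langle w,h_L\rangle$$

for a fixed unit vector $w$. Our upper bounds hold for every $w$. In the lower bounds, $w$ compares two channels after average pooling over the pixels $u$:

$$\langle w,h\rangle=\frac1{\sqrt2\,d}\sum_u\big(h(u)_1-h(u)_2\big).$$

Call $K$ *normalized* if $\|\operatorname{op}(K^{(l)})\|=1$ for every $l$. These are exactly the initializations allowed in (1). Let

$$\|K-K_0\|_\sigma=\sum_l\|\operatorname{op}(K^{(l)})-\operatorname{op}(K_0^{(l)})\|.$$

Let $N$ be the class of all $f_K$ with $K$ normalized. For normalized $K_0$, let $N_\beta(K_0)$ be the subclass with $\|K-K_0\|_\sigma\le\beta$. Note that $N=N_{2L}(K_0)$.

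A class $F$ *$\gamma$-shatters* inputs $x_1,\dots,x_n$ if there are thresholds $t_1,\dots,t_n$ such that, for each $y\in\{\pm1\}^n$, some $f\in F$ satisfies $y_i(f(x_i)-t_i)\ge\gamma$ for all $i$. The largest such $n$ is $\operatorname{fat}_\gamma(F)$. All our lower bounds hold with every threshold equal to zero, so they concern ordinary classification margins.

**Theorem 2.1 (Normalized networks).** There is an absolute constant $C$ such that the following hold.

(a) For every normalized $K_0$, every $\beta\ge0$ and every $\gamma\in(0,1]$,
$$\operatorname{fat}_\gamma(N_\beta(K_0))\le CW\log\Big(2+\frac{\beta^2}{\gamma^2L}\Big).$$

(b) Let $k\ge3$, $c\ge2$ and $d\ge10^5kL$. There is a normalized $K_0$ such that, whenever $0\le\beta\le2L$ and $\beta^2/L\ge(c\log W)^C$,
$$\operatorname{fat}_{1/100}(N_\beta(K_0))\ge\frac WC\log\frac{\beta^2}{L}.$$

In particular, for $k,c,d$ as in (b) and $L\ge(c\log W)^C$,
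$$\operatorname{fat}_{1/100}(N)=\Theta(W\log L).$$

To see the consequence for (1), take the margin loss $\ell(\hat y,y)=\min\{1,(1-\lambda y\hat y)_+\}$ with $\lambda=100$. Draw examples uniformly from the shattered set, all with label $+1$. For every sample of size $n=\lfloor W\log L/(2C)\rfloor$, some normalized network has training loss 0 and test error at least $1/2$. If that network could be used as $K_0$, then (1), with $\beta=5$ and $\delta=1/2$, would bound its gap by $O(1/\sqrt{\log L})$.

The theorem also limits compression. Any encoding of these networks that preserves their outputs to within $1/200$ needs $\Omega(\log L)$ bits per weight in the worst case.

### 2.2 Tools

**Definition 2.2.** A kernel that acts by $h\mapsto\sum_vK_vh(\cdot+v)$ has *symbol* $\hat K(\omega)=\sum_vK_ve^{\mathrm iv\cdot\omega}$, where $\omega\in(\mathbb R/2\pi\mathbb Z)^2$.

Put $r=\lfloor(k-1)/2\rfloor$. Every matrix trigonometric polynomial with real coefficients and degree at most $r$ in each variable is the symbol of a $k\times k$ kernel. Zero-padded convolution is a compression of convolution on $\mathbb Z^2$, so Plancherel's theorem gives $\|\operatorname{op}(K)\|\le\sup_\omega\|\hat K(\omega)\|$ (compare Sedghi et al., 2019).

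The next three lemmas are proved in Appendices A, B and C. The first is the upper bound.

**Lemma 2.3.** Let $K_0$ be any kernel tensor and let $\gamma\in(0,1]$. The class of all $f_K$ with $\|K-K_0\|_\sigma\le\beta$ and $\max_l\|\operatorname{op}(K^{(l)})\|\le1$ has
$$\operatorname{fat}_\gamma=O\big(W\log(2+\beta^2/(\gamma^2L))\big).$$

The second stores labels in a trigonometric polynomial whose partial sums are small. For $\phi(\omega)=\sum_p\theta_pe^{\mathrm ip\cdot\omega}$ and a finite set $T\subset\mathbb Z^2$, write $\phi_T(\omega)=\sum_{p\in T}\theta_pe^{\mathrm ip\cdot\omega}$.

**Lemma 2.4.** Let $D\ge4$ be even and let $A\ge10^6$. There is a set $\Xi$ of $\Omega(D^2\log A)$ frequencies, each with $D\omega_2/(2\pi)\in\{1,\dots,D/2-1\}$, with the following property. For every labeling $\xi:\Xi\to\{0,1\}$ there is a random trigonometric polynomial $\phi$, of degree less than $2D$ in each variable, which always satisfies

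1. $\theta_p=\theta_{-p}\in\mathbb R$, and $\sum_{p_1}\theta_{(p_1,p_2)}=0$ for every $p_2$;
2. $\big||\sin\phi(\omega)|-\xi(\omega)\big|\le0.02$ for every $\omega\in\Xi$.

Moreover, for every finite $T$ and every $t>0$,
$$\Pr\Big[\sup_\omega|\phi_T(\omega)|>4tA\sqrt{|T|}/D\Big]\le4(26D)^2e^{-t^2/2}.\tag{2}$$

The third is a product formula. The usual error estimate involves $\sum_j\|H_j\|$, which is too large for our purpose. This version takes account of cancellation.

**Lemma 2.5.** Let $H_1,\dots,H_m$ be square complex matrices with $H_j=H_{m+1-j}$, and let $\tau>0$. Suppose that $\|\sum_{j\in\mathcal I}H_j\|\le\tau\sqrt{|\mathcal I|}$ for every interval $\mathcal I$, and that $\eta:=2\tau\sqrt{2m}\log_2(4m)\le1$. Then
$$\|e^{H_j}\cdots e^{H_1}-I\|\le\eta\quad(1\le j\le m),\qquad\big\|e^{H_m}\cdots e^{H_1}-e^{H_1+\dots+H_m}\big\|\le2\eta^3.$$

### 2.3 Proof of Theorem 2.1

Part (a) follows from Lemma 2.3. For part (b), we divide the coefficients of $\phi$ among the layers and show that the resulting linear network approximates a rotation by the angle $\phi(\omega)$. We then account for the ReLUs.

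**Parameters.** Let $A=(\beta^2/L)^{1/60}$, so that $L\ge A^{60}/4$. By taking $C$ large, we may assume that $A\ge c\log W$ and that $A$ exceeds any absolute constant we need. Put
$$s=\lfloor c/2\rfloor,\qquad\rho=\lfloor r/3\rfloor,\qquad q=2\rho+1.$$
Then $k/6\le q\le r$. Let $M$ be the largest multiple of 16 with $65s^2M^2\le L$, and put
$$X=sM,\qquad Y=sX/2,\qquad D=qY/4=qs^2M/8.$$
We have $M=\Theta(\sqrt L/s)=\Omega(A^{29})$. Also $D$ is even, $D\le kL$, $D^2=\Theta(W)$ and $4(26D)^2\le W$.

Lemma 2.4 now supplies a set $\Xi$ of $\Omega(W\log(\beta^2/L))$ frequencies. Fix a labeling $\xi$ and let $\phi$ be the corresponding random polynomial. We use the first $2s$ channels, in two groups of $s$.

**Dividing the coefficients.** For $j\in\{0,\dots,X-1\}^2$ and $a,b\in\{0,\dots,s-1\}$, define
$$p(j,a,b)=q\,(Xa+j_1-Y,\;Xb+j_2-Y),\qquad T(j,a,b)=p(j,a,b)+\{-\rho,\dots,\rho\}^2.$$
The tiles $T(j,a,b)$ partition a square that contains $\{-2D,\dots,2D\}^2$.

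Group the indices $j$ into $M$ *strips* according to $\lfloor j_2/s\rfloor$. Order the $sX$ indices of each strip along a snake path, so that consecutive indices differ by 1 in one coordinate. Let $T_\nu$ be the union of all tiles with $j$ in strip $\nu$, and let $\phi_\nu=\operatorname{Re}\phi_{T_\nu}$. Each $T_\nu$ is a union of complete lines $p_2=\text{constant}$ of the square. Property 1 of Lemma 2.4 therefore gives
$$\sum_\nu\phi_\nu=\phi,\qquad\phi_\nu(0)=0.\tag{3}$$

Define an $s\times s$ symbol $\Psi_j$ and a skew-Hermitian $2s\times2s$ symbol $G_j$ by
$$\Psi_j(\omega)_{ba}=\sum_{v\in\{-\rho,\dots,\rho\}^2}\theta_{p(j,a,b)+v}\,e^{\mathrm iv\cdot\omega},\qquad G_j=\frac s{16}\begin{pmatrix}0&-\Psi_j^*\\\Psi_j&0\end{pmatrix}.$$
Let $\Delta_j(\omega)$ be diagonal, with entry $e^{\mathrm iq(Xa+j_1-Y)\omega_1}$ for channel $a$ of the first group and entry $e^{-\mathrm iq(Xb+j_2-Y)\omega_2}$ for channel $b$ of the second. Conjugation by $\Delta_j$ moves each tile to its proper place: the lower left block of $\Delta_j^*G_j\Delta_j$ has $(b,a)$ entry
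$$\frac s{16}\,\phi_{T(j,a,b)}(\omega).\tag{4}$$

Let $\Pi$ be the $s\times s$ matrix with all entries $1/s$, and put
$$J=\begin{pmatrix}0&-\Pi\\\Pi&0\end{pmatrix},\qquad v_\pm=\frac1{\sqrt{2s}}\begin{pmatrix}\pm\mathbf 1\\\mathbf 1\end{pmatrix}.$$
Then $e^{\psi J}v_+=\cos\psi\,v_++\sin\psi\,v_-$.

Let $Q$ range over the four block diagonal matrices whose two blocks are each $I$ or $2\Pi-I$, counted with multiplicity if $s=1$. Each $Q$ is symmetric and orthogonal, and fixes $v_+$ and $v_-$. Given $Q$ and a sign, a *sweep* of a strip is the list of matrices
$$H=Q\,(\Delta_j^*G_j\Delta_j)(\pm\omega)\,Q$$
as $j$ runs along the strip's path, in either direction. *Round* $\nu$ consists of the eight forward sweeps of strip $\nu$, followed by that whole list in reverse. It is a palindrome of length $m=16sX$.

**Lemma 2.6.** Round $\nu$ sums to $\phi_\nu(\omega)J$. For some realization of $\phi$, every round satisfies the hypotheses of Lemma 2.5 at every $\omega$, with
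$$\tau=24A\sqrt{\log W}/M,\qquad\eta=O(A^3/\sqrt M).$$

*Proof.* Summing over $Q$ replaces a lower left block $Z$ by
$$4\Pi Z\Pi=\frac4s\Big(\sum_{a,b}Z_{ba}\Big)\Pi.$$
By (4), the four forward sweeps with a given sign have total lower left block $\frac14\phi_{T_\nu}(\pm\omega)\Pi$. Adding the two signs and the reversed list gives $\phi_\nu(\omega)\Pi$. The sum is skew-Hermitian with zero diagonal blocks, so it equals $\phi_\nu(\omega)J$.

Apply (2) with $t=3\sqrt{\log W}$ to each set $\bigcup_{j\in\mathcal I}T(j,a,b)$, where $\mathcal I$ is a subpath of a strip. There are at most $s^2X^4\le W^2$ such sets, and each has $q^2|\mathcal I|$ elements. The total failure probability is at most $W^3W^{-9/2}<1$. Fix a realization with no failure.

The norm of an $s\times s$ matrix is at most $s$ times its largest entry in modulus. So the sum over any interval $\mathcal I$ of one sweep has norm at most
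$$s\cdot\frac s{16}\cdot\frac{4tAq\sqrt{|\mathcal I|}}{D}=\frac{2tA}{M}\sqrt{|\mathcal I|}.$$
An interval of a round meets at most 16 sweeps, which costs a factor of 4 by Cauchy–Schwarz. This gives the stated $\tau$. Finally,
$$\eta=O\big(As(\log W)^{3/2}/\sqrt M\big)=O(A^3/\sqrt M),$$
which is less than 1. ∎

**The layers.** Fix the realization from Lemma 2.6. Then $\|G_j(\omega)\|\le\tau\le1/2$. Define
$$\mathcal E_j=\frac{I+G_j+G_j^2/2}{1+\tau^4}.$$
This symbol has real coefficients and degree at most $2\rho\le r$. For real $z$, we have $|1+\mathrm iz-z^2/2|^2=1+z^4/4$ and $|e^{\mathrm iz}-(1+\mathrm iz-z^2/2)|\le|z|^3/6$. Since $G_j$ is skew-Hermitian, it follows that
$$\|\mathcal E_j\|\le1,\qquad\|\mathcal E_j-e^{G_j}\|\le\tau^3,\qquad\|\mathcal E_j-I\|\le2\tau.\tag{5}$$

For a sweep along $j(1),\dots,j(sX)$, use the following symbols in order, all evaluated at $\pm\omega$ according to the sign of the sweep:
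$$Q,\quad\Delta_{j(1)},\quad\mathcal E_{j(1)},\quad\Delta_{j(2)}\Delta_{j(1)}^*,\quad\mathcal E_{j(2)},\quad\dots,\quad\mathcal E_{j(sX)},\quad\Delta_{j(sX)}^*,\quad Q.$$
The factors $\Delta_{j(1)}$ and $\Delta_{j(sX)}^*$ each take $Y$ layers, in which every channel is shifted by at most $q$ pixels. Every other factor takes one layer, because consecutive indices are neighbors. A sweep thus takes $3sX+1\le4sX$ layers, and the $M$ rounds take at most $64X^2\le L-1$. Append identity layers until there are $L-1$ in total.

Layer $L$ is the $1\times1$ convolution that writes $\langle v_-,h(u)\rangle$ to channel 1, writes $\frac1{16}\langle v_+,h(u)\rangle$ to channel 2, and writes zero elsewhere. Call the resulting tensor $K$. All its layers have operator norm at most 1.

**Lemma 2.7.** Let $\Phi_l(\omega)$ be the product of the first $l$ symbols, where $l\le L-1$, and let $\epsilon=0.001/\sqrt s$. There are a diagonal unitary $U_l(\omega)$ and a real $\psi_l(\omega)$ such that
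$$\big\|\Phi_l(\omega)v_+-U_l(\omega)e^{\psi_l(\omega)J}v_+\big\|\le\epsilon.$$
They satisfy $U_l(0)=I$, $\psi_l(0)=0$, $U_{L-1}=I$ and $\psi_{L-1}=\phi$.

*Proof.* Replace every $\mathcal E_j$ by $e^{G_j}$. All factors are contractions, so by (5) this changes $\Phi_l$ by at most $Mm\tau^3\le M\eta^3$.

We have $e^{G_j}\Delta_jQ=\Delta_jQe^{H}$, where $H$ is the corresponding term of the sweep. By induction, the modified product equals $U_lQ'V$. Here $V$ is the ordered product of the factors $e^H$ encountered so far, $U_l$ is the accumulated shift in the current sweep, and $Q'$ is either $I$ or the current $Q$. At the end of each sweep, $U_l=Q'=I$.

Let $\psi_l$ be the sum of $\phi_\nu$ over the completed rounds. All the exponentials are unitary, so Lemmas 2.5 and 2.6 give $\|V-e^{\psi_lJ}\|\le2M\eta^3+\eta$. The matrix $Q'$ fixes $e^{\psi_lJ}v_+$. The total error is therefore at most
$$3M\eta^3+\eta=O(A^9/\sqrt M)=O(A^{-5}),$$
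which is at most $\epsilon$ because $s\le A$ and $A$ is large. The claims about $\psi_l$ follow from (3). ∎

*Proof (of Theorem 2.1(b)).* For $\omega\in\Xi$, take the sinusoidal image
$$x_\omega(u)=\frac{2+\cos(\omega\cdot u)}{3d}\,v_+.$$
It has norm at most 1 and does not depend on $\xi$.

We claim that, for $l\le L-1$ and pixels $u$ outside the border of width $rl$,
$$3d\,h_l(u)=2\Phi_l(0)v_++\operatorname{Re}\big(e^{\mathrm i\omega\cdot u}\Phi_l(\omega)v_+\big).\tag{6}$$
This is what the network would compute without ReLUs. By Lemma 2.7, every coordinate of the right side is at least $2/\sqrt{2s}-1/\sqrt s-3\epsilon>0$. So the ReLUs have no effect at these pixels, and (6) follows by induction.

Consider the inner square, of side $d'=d-2rL\ge(1-10^{-5})d$. There, $3d\,h_{L-1}(u)$ is within $0.003$ of
$$2v_++\cos(\omega\cdot u)\big(\cos\phi(\omega)\,v_++\sin\phi(\omega)\,v_-\big).$$
Both $\omega_2$ and $2\omega_2$ are multiples of $2\pi/D$ that are nonzero modulo $2\pi$. Summing geometric series shows that the averages of $\cos(\omega\cdot u)$ and $\cos(2\omega\cdot u)$ over the inner square have absolute value at most $D/(2d')\le10^{-5}$. Hence the average of $3d\,h_L(u)_2$ lies in $[0.124,0.126]$.

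The quantity $3d\,h_L(u)_1$ is within $0.003$ of $(\sin\phi(\omega)\cos(\omega\cdot u))_+$. If $\xi(\omega)=0$, its average is at most $0.023$. If $\xi(\omega)=1$, the inequality $z_+\ge(z+z^2)/2$ on $[-1,1]$ shows that its average is at least $0.98\cdot0.249-0.003>0.24$.

The inner square therefore contributes to $f_K(x_\omega)$ a term with the sign of $2\xi(\omega)-1$ and with magnitude at least $0.1(d'/d)^2/(3\sqrt2)>0.023$. Since $\|h_L\|\le1$, the border contributes at most $\sqrt{1-(d'/d)^2}<0.005$ in absolute value. Thus $f_K$ realizes $\xi$ with margin greater than $1/100$.

It remains to normalize $K$ and bound its distance from initialization. Obtain $K_0$ by replacing every $\mathcal E_j$ with $I$. This tensor is normalized and depends only on $k$, $c$ and $L$. By (5),
$$\|K-K_0\|_\sigma\le2\tau Mm\le L\tau/2.$$
Divide each layer of $K$ by its operator norm, which lies in $[1-2\tau,1]$. By homogeneity of the ReLU, this multiplies $f_K$ by a number at least 1. It moves layer $l$ by
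$$1-\|\operatorname{op}(K^{(l)})\|\le\|\operatorname{op}(K^{(l)})-\operatorname{op}(K_0^{(l)})\|.$$
The normalized tensor is thus within $L\tau=O(A^2\sqrt L)$ of $K_0$. This is at most $A^{30}\sqrt L=\beta$. ∎

### 2.4 Comparisons

For a concrete case, take $k=3$ and $c=2$, so that $W=36L$. Let $\beta=L^\alpha$, with $\alpha\in(0,1]$ fixed and $L\to\infty$, and take margin $1/100$. Bound (1), which also covers unnormalized networks, asks for order $L^{1+\alpha}$ examples. For normalized networks and the worst $K_0$, Theorem 2.1 gives
$$\operatorname{fat}_{1/100}=\begin{cases}O(L)&\text{if }\alpha\le1/2,\\\Theta\big((2\alpha-1)L\log L\big)&\text{if }\alpha>1/2.\end{cases}$$
Here $\rho=0$, so the networks in the lower bound consist only of one-pixel shifts and $1\times1$ convolutions.

It is also instructive to compare images with sequences. Use circular padding, and keep only the last ReLU. The proof of part (b) still applies, because it uses no other nonlinearity and treats the border as an error term. So on images this class has $\operatorname{fat}_{1/100}=\Omega(W\log L)$.

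On one-dimensional inputs, where $W=Lkc^2$, the layers compose to a single convolution of norm at most 1 with at most $W$ coefficients. The output is 1-Lipschitz in that operator. The usual volume bound for covering a ball then gives $\operatorname{fat}_\gamma\le W\log_2(6/\gamma)$. For this class, capacity at constant margin is therefore at most linear in $W$ on sequences and superlinear on images. We do not know whether ReLUs in the hidden layers can produce the factor $\log L$ on sequences.

## 3 A bound for all initializations

We now allow the layers to expand and the margin to shrink.

### 3.1 The setting

Let $F_\beta(K_0)=\{f_K:\|K-K_0\|_\sigma\le\beta\}$ be the class in (1). Let $F_\beta^*$ be the union of these classes over all normalized $K_0$, and put
$$R=(1+\beta/L)^L.$$
For $\beta\le L$ we have $\beta\log2\le\log R\le\beta$.

**Theorem 3.1 (Free initialization).** There is an absolute constant $C$ such that, for all $\beta\ge0$ and $\lambda\ge100$,
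$$\operatorname{fat}_{1/\lambda}(F_\beta^*)\le CW\log(\lambda LR).$$
If also $k\ge3$, $c\ge4$, $L\ge3$, $\lambda LR\ge(kc)^C$ and $d\ge10^5kL(\lambda R)^{1/4}$, then
$$\operatorname{fat}_{1/\lambda}(F_\beta^*)\ge\frac WC\log(\lambda LR).$$

Write $\ell_f(x,y)=\ell(f(x),y)$ for the $1/\lambda$-margin loss. The following consequence is proved in Appendix D.

**Corollary 3.2.** Under the conditions of the lower bound, there is a distribution $P$ such that, for every $n$,
$$\mathbb E_{S\sim P^n}\sup_{f\in F_\beta^*}\big(\mathbb E_P[\ell_f]-\mathbb E_S[\ell_f]\big)=\Omega\left(\min\left\{1,\sqrt{\frac{W\log(\lambda LR)}n}\right\}\right).$$

### 3.2 Proof of Theorem 3.1

Theorem 2.1 handles the case in which $\log L$ is a constant fraction of $\log(\lambda LR)$. For the remaining case we use a simpler construction, in which the image reads out the digits of a single weight.

**Lemma 3.3.** Let $k\ge3$, $c\ge4$ and $L\ge3$. Let $B\ge1$ be an integer and let $d\ge2^{B+2}kL$. Then $N$ shatters $\Omega(BW)$ images with zero thresholds and margin $4^{-B}W^{-5}$.

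*Proof.* We ignore all norm constraints until the end. Put $s=\lfloor c/2\rfloor-1$. Use $s$ source channels, $s$ accumulator channels, and two reference channels $\mathrm{ref}_\pm$. Each layer $l\le L-2$ copies the references and computes
$$\mathrm{src}'(u)=\mathrm{src}(u+(r,0)),\qquad\mathrm{acc}'(u)=\mathrm{acc}(u)+\frac1W\sum_{v\in\{0,\dots,r-1\}^2}\theta_{l,v}\,\mathrm{src}(u+v),$$
where $\theta_{l,v}\in[0,1]^{s\times s}$. These matrices have $(L-2)r^2s^2=\Omega(W)$ free entries. Layer $L-1$ computes the $2s$ channels $(\mathrm{acc}_b-\mathrm{ref}_\pm)_+$. Layer $L$ sums those with sign $+$ into channel 1, and those with sign $-$ into channel 2.

Fix one entry $\theta=(\theta_{l,v})_{ba}$, a number $t\in[0,1]$ and a sign. Define an input *cell* of side $kL$ as follows. Let $u_0$ be its corner with the largest coordinates, and let $u_*=u_0-(r(l-1),0)-v$.

- Source $a$ equals $W$ at $u_0$.
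- Accumulator $b$ equals $2-t$ at $u_*$.
- The reference with the chosen sign equals 2 at $u_*$.
- All other reference entries equal 3, and all remaining entries equal 0.

The first $L-2$ layers see only nonnegative values. They add the entries $(\theta_{l',v'})_{b'a}$ to distinct accumulator positions inside the cell. Afterwards, accumulator $b$ at $u_*$ holds $2-t+\theta\le3$, and every other accumulator entry is at most 1. So the cell contributes exactly $\pm(\theta-t)_+$ to $\sum_u(h_L(u)_1-h_L(u)_2)$.

Restrict every free entry to the values $(z+\frac12)2^{-B}$, where $z\in\{0,\dots,2^B-1\}$. The hat function
$$(\theta-z2^{-B})_+-2\big(\theta-(z+\tfrac12)2^{-B}\big)_++\big(\theta-(z+1)2^{-B}\big)_+$$
equals $2^{-B-1}$ at the $z$th value and zero at the others, and it takes four cells. Choose one of the $B$ binary digits, and give each hat the sign determined by that digit of $z$. The resulting list of $2^{B+2}$ cells contributes $\pm2^{-B-1}$, according to that digit of the stored value.

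Fill an image with as many complete copies of this list as fit in a grid of cells. There are at least $d^2/(32\cdot2^Bk^2L^2)$ copies. In the unused pixels, set the references to 3 and everything else to 0. Taking one such image for each entry and each digit gives a shattered set, with outputs of magnitude at least
$$\frac{d\,4^{-B}}{64\sqrt2\,k^2L^2}.$$

Each image has norm at most $2Wd$. The product of the layer norms is at most $(1+1/L)^{L-2}\cdot2\sqrt s\cdot\sqrt s\le3c$. After rescaling the images and normalizing the layers, the margin is at least $4^{-B}/(544k^2L^2cW)\ge4^{-B}W^{-5}$. ∎

*Proof (of Theorem 3.1).* Let $\bar N$ be the class of networks whose layers have norm at most 1. Then
$$R\cdot N\subseteq F_\beta^*\subseteq R\cdot\bar N.\tag{7}$$
For the first inclusion, multiply each layer of a normalized network by $1+\beta/L$. For the second, use homogeneity and the fact that $\prod_l(1+\beta_l)\le R$ whenever $\beta_l\ge0$ and $\sum_l\beta_l\le\beta$.

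Put $\gamma=1/(\lambda R)\le1/100$ and $\Gamma=\lambda LR=L/\gamma$. Lemma 2.3, with center 0 and radius $L$, gives $\operatorname{fat}_\gamma(\bar N)=O(W\log\Gamma)$. This proves the upper bound. For the lower bound, it suffices to show that $\operatorname{fat}_\gamma(N)=\Omega(W\log\Gamma)$.

If $1/\gamma\ge W^{10}$, apply Lemma 3.3 with $B=\lfloor\frac14\log_2(1/\gamma)\rfloor$. Its condition on $d$ holds, its margin is at least $\gamma$, and $B=\Omega(\log\Gamma)$.

Otherwise, for $C\ge40$,
$$\Gamma<L^{11}(kc)^{20}\le L^{11}\Gamma^{1/2},$$
so $L\ge\Gamma^{1/22}\ge(kc)^{C/22}$. For large enough $C$, this implies the depth condition in the last statement of Theorem 2.1. That theorem gives $\operatorname{fat}_\gamma(N)=\Omega(W\log L)=\Omega(W\log\Gamma)$. ∎

### 3.3 More comparisons

Lemma 2.3 of Long and Sedghi (2020) concerns classes of $[0,1]$-valued functions that are $B$-Lipschitz images, in the supremum norm, of the unit ball of a $W$-dimensional normed space. For $B\ge5$ and all large enough $n$, it bounds the generalization gap by $O(\sqrt{(W\log B+\log(1/\delta))/n})$ with probability $1-\delta$.

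By (7), and by changing one layer at a time, this applies to $F_\beta^*$ with the norm $\max_l\|\operatorname{op}(K^{(l)})\|$ and $B=\lambda LR$. The extra factor $L$ in $B$ looks like an artifact of the triangle inequality. Corollary 3.2 shows that its contribution cannot be removed. For $\beta\le L$ and large $n$, under the conditions of Theorem 3.1, the worst-case expected gap with a free initialization has order
$$\sqrt{\frac{W(\beta+\log\lambda+\log L)}{n}}.$$

Our lower bounds use the ReLU and worst-case images. They also require $\lambda LR$ to exceed a fixed power of the number of channels, and we have not optimized that power. They leave open whether wide networks of moderate depth have superlinear capacity at constant margin.

## References

- P. Bartlett, D. Foster and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.
- P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
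- P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.
- A. Daniely and E. Granot. Generalization bounds for neural networks via approximate description length. *NeurIPS*, 2019.
- G. K. Dziugaite and D. Roy. Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. *UAI*, 2017.
- N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.
- F. Graf, S. Zeng, B. Rieck, M. Niethammer and R. Kwitt. On measuring excess capacity in neural networks. arXiv:2202.08070, 2022.
- S. Lin and J. Zhang. Generalization bounds for convolutional neural networks. arXiv:1910.01487, 2019.
- S. Lloyd. Universal quantum simulators. *Science*, 1996.
- P. Long and H. Sedghi. Generalization bounds for deep convolutional neural networks. *ICLR*, 2020. arXiv:1905.12600.
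- W. Maass. Neural nets with superlinear VC-dimension. *Neural Computation*, 1994.
- R. Magen and O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. *NeurIPS*, 2023.
- T. Miyato, T. Kataoka, M. Koyama and Y. Yoshida. Spectral normalization for generative adversarial networks. *ICLR*, 2018.
- Z. Rossi and I. Chuang. Multivariable quantum signal processing (M-QSP): prophecies of the two-headed oracle. arXiv:2205.06261, 2022.
- H. Sedghi, V. Gupta and P. Long. The singular values of convolutional layers. *ICLR*, 2019.
- A. Sepliarskaia, S. Langer and J. Schmidt-Hieber. On the VC dimension of deep group convolutional neural networks. arXiv:2410.15800, 2024.
- O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.
- G. Strang. On the construction and comparison of difference schemes. *SIAM Journal on Numerical Analysis*, 1968.
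- P. P. Vaidyanathan. *Multirate Systems and Filter Banks*. Prentice Hall, 1993.
- V. Vapnik. *The Nature of Statistical Learning Theory*. Springer, 1995.
- G. Vardi, O. Shamir and N. Srebro. The sample complexity of one-hidden-layer neural networks. arXiv:2202.06233, 2022.
- L. Viola, E. Knill and S. Lloyd. Dynamical decoupling of open quantum systems. *Physical Review Letters*, 1999.

## A Proof of Lemma 2.3

Let $\mathcal V$ be the space of single-layer convolution operators, with the operator norm. Its dimension $p$ is at most $k^2c^2$. Put $\kappa=\gamma/(8\sqrt L)$, and let $\mathcal M$ be a maximal $\kappa$-separated subset of $\mathcal V$.

Every $T\in\mathcal V$ is a convex combination of the finitely many points of $\mathcal M$ within $2\kappa$ of it. Otherwise some linear functional $\varphi$ of norm 1 is strictly smaller at all those points than at $T$. Choose a unit vector $U$ with $\varphi(U)=1$. A point of $\mathcal M$ within $\kappa$ of $T+\kappa U$ is then within $2\kappa$ of $T$ and has value at least $\varphi(T)$, a contradiction.

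We may therefore round each $\operatorname{op}(K^{(l)}-K_0^{(l)})$ to $\mathcal M$ independently, with an error $E_l$ that has mean zero and norm at most $2\kappa$. Let $\tilde h_l$ be the feature maps of the rounded network $\tilde K$ on a fixed input. The ReLU is 1-Lipschitz, so
$$\|\tilde h_l-h_l\|^2\le\big\|\operatorname{op}(K^{(l)})(\tilde h_{l-1}-h_{l-1})+E_l\tilde h_{l-1}\big\|^2.$$
The cross term has mean zero. The same argument applies to $\|\tilde h_l\|^2$, giving
$$\mathbb E\|\tilde h_l-h_l\|^2\le\mathbb E\|\tilde h_{l-1}-h_{l-1}\|^2+4\kappa^2\,\mathbb E\|\tilde h_{l-1}\|^2,\qquad\mathbb E\|\tilde h_l\|^2\le(1+4\kappa^2)^l.$$
Thus $\mathbb E|f_{\tilde K}(x)-f_K(x)|^2\le(1+4\kappa^2)^L-1\le\gamma^2/8$.

Next we count the rounded networks that can arise as $K$ varies. Around each rounded tuple, take the product of $L$ open balls of radius $\kappa/2$. These sets are disjoint, and they lie in the ball of radius $t=\beta+3L\kappa$ for the sum norm on $\mathcal V^L$. If the unit ball of $\mathcal V$ has volume 1, this larger ball has volume
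$$t^{pL}\frac{(p!)^L}{(pL)!}\le(et/L)^{pL}.$$
The number of rounded networks is therefore at most
$$Z=\Big(2e\Big(3+\frac{8\beta}{\gamma\sqrt L}\Big)\Big)^{W}.$$

Suppose that $n$ inputs are $\gamma$-shattered. By Markov's inequality, rounding changes the label of any given input with probability at most $1/8$. So every labeling is within Hamming distance $n/8$ of the labeling of some rounded network. A Hamming ball of that radius has at most $2^{0.55n}$ elements. Hence $0.45n\le\log_2Z$, which proves the lemma. ∎

## B Proof of Lemma 2.4

Let $B=\lfloor\frac13\log_{100}A\rfloor\ge1$, and let $\mathcal A=\{a\in\mathbb Z_D^2:1\le a_2<D/2\}$. For $a\in\mathcal A$ and $1\le j\le B$, put
$$z_j=100^{-B-j},\qquad\omega_{a,j}=\frac{2\pi a+(\arcsin z_j,\,0)}{D}.$$
These frequencies are distinct and form $\Xi$. There are at least $BD^2/4$ of them. Given $\xi$, define
$$\alpha_a=\frac\pi2\sum_{l=1}^B\xi(\omega_{a,l})\,100^{B+l}\le2\cdot100^{2B}\le A.$$
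In the product $\alpha_az_j$, the terms with $l>j$ are multiples of $\pi$, and the terms with $l<j$ total at most $\pi/198$. So, modulo $\pi$, the number $\alpha_az_j$ is within $0.016$ of $\frac\pi2\xi(\omega_{a,j})$.

Take independent uniform signs $\varepsilon_a$ for $a\in\mathcal A$. Set $g_a=\varepsilon_a\alpha_a$ and $g_{-a}=-g_a$, and set all other $g_a$ to zero. The Fejér kernel
$$\mathcal F(t)=\Big(\frac{\sin(Dt/2)}{D\sin(t/2)}\Big)^2$$
has degree $D-1$ and mean $1/D$. Its translates by multiples of $2\pi/D$ sum to 1. Define
$$g(\omega)=\sum_{a\in\mathbb Z_D^2}g_a\,\mathcal F\Big(\omega_1-\frac{2\pi a_1}D\Big)\mathcal F\Big(\omega_2-\frac{2\pi a_2}D\Big),\qquad\phi(\omega)=\sin(D\omega_1)\,g(\omega).$$
The function $g$ is real and odd, so $\phi$ is real and even. Also $\phi(0,\omega_2)=0$ for every $\omega_2$. This proves property 1.

The value $g(\omega_{a,j})$ is a convex combination of the numbers $g_{a'}$. The weight on $g_a$ is
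$$\mathcal F\big(\arcsin(z_j)/D\big)\ge1-(\arcsin z_j)^2/12\ge1-z_j^2/3.$$
Since $\sin(D\omega_1)=z_j$ at $\omega_{a,j}$, we get
$$|\phi(\omega_{a,j})-\varepsilon_a\alpha_az_j|\le\tfrac43\,100^{2B}z_j^3<0.001.$$
The function $|\sin|$ is even, $\pi$-periodic and 1-Lipschitz, so property 2 holds for every choice of signs.

By Parseval's identity and Jensen's inequality,
$$\sum_p\theta_p^2\le\operatorname{mean}(g^2)\le D^{-2}\sum_ag_a^2\le\frac{2A^2}{D^2}\sum_{a\in\mathcal A}\varepsilon_a^2.$$
This holds for arbitrary real $\varepsilon_a$, so the linear map $\varepsilon\mapsto\theta$ has norm at most $\sqrt2A/D$. For fixed $\omega$, the real and imaginary parts of $\phi_T(\omega)$ are therefore sums of independent signs with coefficient vectors of norm at most $\sqrt{2|T|}\,A/D$. Hoeffding's inequality gives
$$\Pr\big[|\phi_T(\omega)|>2tA\sqrt{|T|}/D\big]\le4e^{-t^2/2}.$$
By Bernstein's inequality for trigonometric polynomials, each partial derivative of $\phi_T$ is bounded by $2D\sup|\phi_T|$. Hence $\sup|\phi_T|$ is at most twice the maximum of $|\phi_T|$ on a uniform $26D\times26D$ grid. A union bound over the grid gives (2). ∎

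## C Proof of Lemma 2.5

For complex $\zeta$ with $|\zeta|\le1/\eta$, let $V_{\mathcal I}(\zeta)$ be the ordered product of $e^{\zeta H_j}$ over $j\in\mathcal I$. Let $S_{\mathcal I}=\sum_{j\in\mathcal I}H_j$ and $t=|\zeta|\tau$. For $0\le l\le\lceil\log_2m\rceil$, the definition of $\eta$ gives
$$2(l+1)\,t\,2^{l/2}\le|\zeta|\eta\le1.\tag{8}$$

We show by induction on $l$ that every interval with $|\mathcal I|\le2^l$ satisfies
$$\|V_{\mathcal I}-I-\zeta S_{\mathcal I}\|\le2(l+1)t^22^l,\qquad\|V_{\mathcal I}-I\|\le2t\,2^{l/2}.\tag{9}$$
The second inequality follows from the first, by (8) and the hypothesis on $S_{\mathcal I}$. For $l=0$, the first follows from the bound $\|e^Z-I-Z\|\le\|Z\|^2$, valid when $\|Z\|\le1$.

For the inductive step, split an interval of length at most $2^{l+1}$ into two intervals of length at most $2^l$, with products $V',V''$ and sums $S',S''$. Then
$$V''V'-I-\zeta(S'+S'')=(V'-I-\zeta S')+(V''-I-\zeta S'')+(V''-I)(V'-I).$$
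The right side has norm at most $4(l+1)t^22^l+4t^22^l=2(l+2)t^22^{l+1}$. This proves (9). Taking $\zeta=1$ and using (8) gives the first claim of the lemma.

Now let $V$ and $S$ correspond to the whole list. On the disc $|\zeta|\le1/\eta$, we have $\|V(\zeta)-I\|\le1$ and $\|\zeta S\|\le1/2$. Hence $\|V(\zeta)-e^{\zeta S}\|\le2$ there.

Because the list is a palindrome, $V(\zeta)V(-\zeta)=I$. Comparing coefficients of $\zeta^2$ shows that the Taylor series of $V$ begins $I+\zeta S+\zeta^2S^2/2$. So $(V(\zeta)-e^{\zeta S})/\zeta^3$ is entire. Its norm is at most $2\eta^3$ on the boundary of the disc, and therefore also at $\zeta=1$, by the maximum principle. ∎

## D Proof of Corollary 3.2

Let $P$ be uniform on the $m=\Omega(W\log(\lambda LR))$ shattered images, all with label $+1$. Both constructions give $m\ge2$. The thresholds are zero, so $\ell_f$ takes every pattern in $\{0,1\}^m$ on these examples. If example $i$ occurs $n_i$ times in $S$, the supremum in the corollary is therefore at least
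$$\frac1{2n}\sum_{i=1}^m\Big|n_i-\frac nm\Big|.$$

For $n\le m/2$, this is at least $1/2$. For $n>m/2$, the variable $Z=n_i-n/m$ has variance $v\ge n/(2m)\ge1/4$, and its fourth moment is at most $3v^2+v\le7v^2$. Hölder's inequality gives
$$\mathbb E|Z|\ge\frac{v^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\sqrt{v/7}.$$
Summing over $i$ shows that the expected supremum is $\Omega(\sqrt{m/n})$. ∎
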